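# One ranking for all cutoffs of NDCG@k in extreme multi-label classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** An extreme multi-label classifier returns one ranked list, which is then scored by NDCG@k at several cutoffs k. The Bayes optimal list is known to depend on k. We ask how much of the optimum a single list can keep at all cutoffs at once. Sorting by marginal probabilities, or by the optimal scores of any fixed cutoff, keeps a vanishing fraction in the worst case. We show that a simple interleaving rule keeps the fraction log 3/log 6 ≈ 0.613 for every distribution and every number of labels, and that this constant is optimal. For randomized lists we also determine the optimal constant, which is approximately 0.664. With graded relevance no constant is possible: if the nonzero gains lie in [1, G], the optimal fraction is Θ(1/log log G).

## 1 Problem statement

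Let $\mathcal L=\{1,\dots,m\}$ be a set of labels. An instance $\boldsymbol x$ comes with a vector $\boldsymbol y\in\{0,1\}^m$ drawn from $\mathbf P(\boldsymbol y\,|\,\boldsymbol x)$, and $|\boldsymbol y|$ is the number of its relevant labels. The dependence between labels is arbitrary. A classifier maps $\boldsymbol x$ to a ranking $\sigma$, that is, a permutation of $\mathcal L$ with label $\sigma(r)$ at position $r$.

Jasinska and Dembczyński [4] derived the Bayes classifier $\boldsymbol h^*_{N@k}$ for NDCG@k. They also gave a distribution on three labels for which $\boldsymbol h^*_{N@1}$ and $\boldsymbol h^*_{N@2}$ disagree on the first position. In that example one ranking is still within 2% of the optimum at every cutoff. We determine how large the conflict between cutoffs can be in general. We are not aware of earlier work on this question.

We fix $\boldsymbol x$ and omit it from the notation. Our guarantees hold for each $\boldsymbol x$, so they also hold in expectation over $\boldsymbol x$.

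## 2 Performance measures

Write $d_r=1/\log_2(r+1)$ and $D_k=\sum_{r\le k}d_r$, with $D_0=0$. The normalized discounted cumulative gain [3] is

$$
NDCG@k(\boldsymbol y,\sigma)=\frac{1}{D_{\min(k,|\boldsymbol y|)}}\sum_{r=1}^k d_r\,y_{\sigma(r)},
$$

with value $0$ for $\boldsymbol y=\boldsymbol 0$. Let $V_k(\sigma)$ be its expectation over $\boldsymbol y$, and let $V_k^*=\max_\sigma V_k(\sigma)$. We call $\sigma$ **$\rho$-uniform** if

$$
V_k(\sigma)\ge\rho\,V_k^*\qquad\text{for all }k=1,\dots,m.
$$

A randomized ranking is drawn independently of $\boldsymbol y$. It is $\rho$-uniform if these inequalities hold for $\mathbb E\,V_k(\sigma)$.

Requirements of this form are studied in incremental maximization. For example, Bernstein, Disser and Groß [1] obtain a constant factor for every monotone, subadditive and accountable set function. There, one fixed set function is evaluated on all prefixes. This does not cover NDCG@k, where the contribution of a label depends on its position and changes with $k$.

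## 3 Bayes optimal predictions

We first recall the solution for a single cutoff. See also [6] for the untruncated measure.

**Theorem 1 ([4]).** *Let*

$$
\Delta_j(k)=\sum_{\boldsymbol y:\,y_j=1}\frac{\mathbf P(\boldsymbol y)}{D_{\min(k,|\boldsymbol y|)}}.
$$

*Then $V_k(\sigma)=\sum_{r\le k}d_r\Delta_{\sigma(r)}(k)$. Hence $V_k^*$ is attained by sorting the labels by decreasing $\Delta_j(k)$.*

For conditionally independent labels, sorting by marginal probabilities is $1$-uniform [4]. Pu, Lian and Chen [5] likewise obtain nested sets of optimal predictors in a model with independently drawn items. Without independence, every rule that sorts by a cardinality-weighted marginal fails. This includes the marginal probabilities themselves and each $\boldsymbol h^*_{N@l}$.

**Theorem 2.** *Let $m\ge2$, $n=\lfloor m/2\rfloor$ and $w:\{1,\dots,m\}\to(0,\infty)$. For some distribution and cutoff $k$, sorting by $\sum_{\boldsymbol y:y_j=1}w(|\boldsymbol y|)\mathbf P(\boldsymbol y)$ attains at most the fraction $2/\sqrt{D_n}=O(\sqrt{(\log m)/m})$ of $V_k^*$.*

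*Proof.* Take disjoint sets $A,B$ of $n$ labels each. Give probability $a$ to the label set $A$, and probability $b$ to each singleton in $B$. Choose these numbers so that

$$
a+nb=1,\qquad \sqrt{D_n}\le a/b\le2\sqrt{D_n},\qquad a\,w(n)\ne b\,w(1).
$$

If $B$ is ranked first, then $V_1=b$ and $V_1^*\ge a$. Otherwise $A$ fills the first $n$ positions, so $V_n=a$ and $V_n^*\ge bD_n$. □

The scores at different cutoffs are nevertheless related. The next lemma is the only property of them needed for our constant guarantees.

**Lemma 3.** *For $1\le r\le k\le m$ and $\theta=D_r/D_k$,*

$$
\max\{\theta\Delta_j(r),\ \Delta_j(m)\}\ \le\ \Delta_j(k)\ \le\ \theta\Delta_j(r)+(1-\theta)\Delta_j(m).
$$

*Proof.* We compare the coefficients of $\mathbf P(\boldsymbol y)$ for $s=|\boldsymbol y|\ge1$. In $\Delta_j(k)$, $\theta\Delta_j(r)$ and $\Delta_j(m)$ they are, respectively,

$$
\max\{1/D_k,\,1/D_s\},\qquad \max\{1/D_k,\,\theta/D_s\},\qquad 1/D_s.
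$$

The first is at least each of the other two. Adding $(1-\theta)/D_s$ to the second gives at least the first. □

## 4 Approximating all $\boldsymbol h^*_{N@k}$ by one ranking

By Lemma 3, a label that is valuable at some later cutoff is already valuable either at the current cutoff or at the last one. We therefore divide the positions between these two scores.

### 4.1 Deterministic rankings

The **interleaving rule** fills positions $r=1,\dots,m$ in order:

- If $r\in\{2,5,8,\dots\}$, it takes the remaining label with the largest $\Delta_j(m)$.
- Otherwise, it takes the remaining label with the largest $\Delta_j(r)$.

The rule runs in time $O(m^2)$ given the numbers $\mathbf P(y_j=1,|\boldsymbol y|=s)$, which are also used to maximize the F-measure [7].

**Theorem 4.** *For every $m$ and every distribution, the interleaving rule is $\rho_{\rm det}$-uniform, where*

$$
\rho_{\rm det}=\frac{\log3}{\log6}=0.6131\ldots
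$$

*For every $\rho>\rho_{\rm det}$, some distribution has no $\rho$-uniform ranking.*

The proof is in Appendix C. It uses a general guarantee from Appendix A and a family of distributions from Appendix B.

### 4.2 Randomized rankings

Randomization lets the two scores share each position. We implement this with the simultaneous eating procedure of Bogomolnaia and Moulin [2].

Fix a schedule $q_1,q_2,\ldots\in[0,1]$, and give every label one unit of mass. During the time interval $(r-1,r]$, two consumers work simultaneously:

- The *near* consumer eats, at speed $1-q_r$, the unfinished label with the largest $\Delta_j(r)$.
- The *far* consumer eats, at speed $q_r$, the unfinished label with the largest $\Delta_j(m)$.

Ties are broken by index, and both consumers may eat the same label. Let $X_{rj}$ be the mass of label $j$ eaten during $(r-1,r]$. The $m\times m$ matrix $X$ is doubly stochastic. By the Birkhoff–von Neumann theorem, there is a randomized ranking with $\Pr(\sigma(r)=j)=X_{rj}$. The interleaving rule is the case in which $q_r=1$ for $r\equiv2\pmod3$ and $q_r=0$ otherwise.

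**Theorem 5.** *Let*

$$
\rho_{\rm ran}=\frac{4D_{15}-10}{4D_5+4D_{15}-15}=0.6643\ldots
$$

*For every $m$ and every distribution, the constant schedule $q_r=1-\rho_{\rm ran}$ gives a $\rho_{\rm ran}$-uniform randomized ranking. For every $\rho>\rho_{\rm ran}$, some distribution has no $\rho$-uniform randomized ranking.*

This is a special case of a result for general discounts. Let $D(t)$ be the piecewise linear interpolation of $D_0,D_1,\dots$

**Theorem 6.** *Let $1=d_1\ge d_2\ge\dots>0$ be any discount with $D_k\to\infty$. Let $\bar\rho$ be the supremum of all $\rho\in(0,1)$ such that*

$$
(1-\rho)\,D\Big(\frac n{1-\rho}\Big)\ge\rho D_n\qquad\text{for all integers }n\ge1. \tag{1}
$$

*The best constant that randomized rankings guarantee for all $m$ and all distributions lies between $\min(\bar\rho,2/3)$ and $\bar\rho$. In particular, it is always at least $1/2$, and it equals $1/2$ for $d_r=1/r$.*

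Both proofs are in Appendix D.

### 4.3 Graded relevance

We return to the logarithmic discount and allow gains $y_j\in\{0\}\cup[1,G]$. The normalizer becomes $I_k(\boldsymbol y)=\sum_{r\le k}d_ry_{(r)}$, where $y_{(1)}\ge y_{(2)}\ge\dots$ are the sorted gains. By linearity, Theorem 1 holds with $\Delta_j(k)=\mathbb E[y_j/I_k(\boldsymbol y)]$, where $0/0=0$. The constant guarantee, however, is lost.

**Theorem 7.** *As $G\to\infty$, the best fraction that can be guaranteed for all $m$ and all distributions is $\Theta(1/\log\log G)$, for both deterministic and randomized rankings. The upper bound already holds for gains in $\{0,1,G\}$.*

For the usual gains $2^i-1$, $i=0,\dots,g$, the optimal fraction is therefore $\Theta(1/\log g)$. The proof is in Appendix E.

### 4.4 Remaining questions

Our extremal distributions set small cutoffs against a very large one. We have not determined the best constants when only cutoffs up to a fixed $K$ matter. The exact constant also remains open for discounts with $\bar\rho>2/3$, such as $d_r=1$.

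## A A guarantee for arbitrary schedules

In Appendices A and B, the discount is any sequence allowed in Theorem 6. Theorem 1 and Lemma 3 hold for it without change. Put

$$
d(t)=d_{\lceil t\rceil},\qquad q(t)=q_{\lceil t\rceil},\qquad Q(t)=\int_0^tq(s)\,\mathrm ds.
$$

Then $D(t)=\int_0^td(s)\,\mathrm ds$ is concave.

**Lemma 8.** *Suppose that $Q(t)\to\infty$, and that for all integers $k\ge1$ and all real $\tau\ge0$,*

$$
\sum_{r\le k}(1-q_r)d_r\ge\rho D_k, \tag{2}
$$

$$
\sum_{r\le k}d_r\Big(q_r+(1-q_r)\frac{D_r}{D_k}\Big)\ge\rho D_k, \tag{3}
$$

$$
\int_0^\tau q(t)d(t)\,\mathrm dt\ge\rho\,D(Q(\tau)). \tag{4}
$$

*Then the ranking of Section 4.2 is $\rho$-uniform.*

*Proof.* Fix a cutoff $k$. We split the value of the eaten mass into two parts and prove the guarantee for each part separately.

**Step 1: the two functionals.** Call a label *available* at time $t\in(0,m]$ if it was not finished strictly before $t$. Each consumer has an available target at every time, even when its speed is zero. The targets and speeds are constant on finitely many intervals, each open on the left and closed on the right.

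Let $\Omega=(0,m]\times\{\text{near},\text{far}\}$. Give it the measure $\mu$ with density $1-q(t)$ on the near copy and $q(t)$ on the far copy. At a point of $\Omega$, let $u$ be the value $\Delta_j(k)$ of the corresponding target $j$. For a nonnegative step function $f$ on $\Omega$, define

$$
W(f)=\int_{\{t\le k\}}d(t)f\,\mathrm d\mu,\qquad
\Phi(f)=\int_0^\infty D\big(\min(k,\mu\{f>z\})\big)\,\mathrm dz.
$$

Then $\mathbb E\,V_k(\sigma)=W(u)$. Also $\Phi(f)=\int_0^kd(t)f^\downarrow(t)\,\mathrm dt$, where $f^\downarrow$ is the decreasing rearrangement of $f$. Every label has mass one, so $V_k^*=\Phi(u)$.

The functional $W$ is linear. The functional $\Phi$ is subadditive, because it is a nonnegative combination of the functionals

$$
\int_0^rf^\downarrow(t)\,\mathrm dt=\sup_{\mu(E)=r}\int_Ef\,\mathrm d\mu,\qquad r=1,\dots,k.
$$

It therefore suffices to write $u=f+g$ with $f,g\ge0$, $W(f)\ge\rho\Phi(f)$ and $W(g)\ge\rho\Phi(g)$.

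**Step 2: the split.** For $t\le k$, let $\theta(t)=D_{\lceil t\rceil}/D_k$ and $a(t)=u(t,\text{near})$. Define

$$
\beta(t)=\max_{j\text{ available at }t}\Delta_j(m),\qquad
\beta_*=\beta(k),\qquad
\alpha(t)=\min_{0<s\le t}\big(a(s)-\theta(s)\beta_*\big).
$$

Both $\alpha$ and $\beta$ are nonincreasing. Extend them to $t>k$ by their values at $k$.

If $j$ is available at $s\le k$, then Lemma 3 and the choice of the near target give

$$
a(s)\ge\theta(s)\Delta_j(\lceil s\rceil)\ge\theta(s)\Delta_j(m). \tag{5}
$$

Hence $a(s)\ge\theta(s)\beta_*$, and so $\alpha\ge0$.

Now let $s\le t\le k$, and let $j$ be available at $t$. The upper bound of Lemma 3 and (5) give

$$
\Delta_j(k)\le a(s)+(1-\theta(s))\beta(t)\le a(s)-\theta(s)\beta_*+\beta(t).
$$

Minimizing over $s$ yields $\Delta_j(k)\le\alpha(t)+\beta(t)$. Labels available after time $k$ are also available at $k$. Thus $u\le\alpha(t)+\beta(t)$ on all of $\Omega$. We split $u$ as follows.

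- At near points with $t\le k$, put $f=\alpha(t)$ and $g=u-f$. The definition of $\alpha$ gives $g\ge\theta(t)\beta_*$.
- At far points with $t\le k$, put $g=\beta(t)$ and $f=u-g$. Here $f\ge0$, since $\Delta_j(k)\ge\Delta_j(m)$.
- For $t>k$, put $f=\min(u,\alpha(k))$ and $g=u-f$.

In all three cases $0\le f\le\alpha(t)$ and $0\le g\le\beta(t)$.

**Step 3: the part $f$.** Fix $z\ge0$. Let $T$ be the largest $t\le k$ with $\alpha(t)>z$, or $0$ if there is none. If $T<k$, the set $\{f>z\}$ has no point after time $T$. So in every case $\min(k,\mu\{f>z\})\le T$.

The same set contains all near points up to time $T$. Condition (2) extends to real endpoints by linear interpolation, so

$$
W(\mathbf 1_{\{f>z\}})\ge\int_0^T(1-q(t))d(t)\,\mathrm dt\ge\rho D(T).
$$

Integrating over $z$ gives $W(f)\ge\rho\Phi(f)$.

**Step 4: the part $g$.** The levels $z<\beta_*$ contribute at most $\beta_*D_k$ to $\Phi(g)$. By (3), their contribution to $W(g)$ is

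$$
W(\min(g,\beta_*))\ge\beta_*\sum_{r\le k}d_r\Big(q_r+(1-q_r)\frac{D_r}{D_k}\Big)\ge\rho\beta_*D_k.
$$

For a level $z\ge\beta_*$, let $E=\{g>z\}$. Let $T<k$ be the largest time with $\beta(T)>z$, or $0$ if there is none. The set $E$ contains all far points up to time $T$ and has no point after $T$. Hence, for every $t$, its mass up to time $t$ is at least $\min(Q(t),\mu(E))$.

Choose $\tau$ with $Q(\tau)=\mu(E)$. The last minimum then equals $Q(\min(t,\tau))$. Since $d$ is positive and nonincreasing, this comparison of cumulative masses and (4) give

$$
W(\mathbf 1_E)\ge\int_0^\tau q(t)d(t)\,\mathrm dt\ge\rho D(\mu(E)).
$$

Integrating over $z\ge\beta_*$ and adding the lower levels gives $W(g)\ge\rho\Phi(g)$. □

## B Distributions with conflicting cutoffs

Fix integers $n,L\ge1$. Take $K\ge\max(n,L)$ and put $p=D_K^{-1/2}$. The labels consist of a set $A$ of size $L$, a set $B$ of size $n$, and a pool of size $K^2$. The relevant labels are drawn as follows.

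- With probability $p$, one uniformly chosen label of $B$ is relevant.
- With probability $1-p$, all of $A$ and a uniformly chosen $K$-subset of the pool are relevant.

For $k\le K$, the value $\Delta_j(k)$ is $p/n$ on $B$, $(1-p)/D_k$ on $A$, and $(1-p)/(KD_k)$ on the pool.

Given a randomized ranking, let $\xi_r=\Pr(\sigma(r)\in B)$, so that $\sum_r\xi_r=n$. For $k\le L$ we have

$$
V_k^*\ge1-p,\qquad \mathbb E\,V_k(\sigma)\le1-\frac1{D_k}\sum_{r\le k}d_r\xi_r+p. \tag{6}
$$

At cutoff $K$, the labels outside $B$ contribute at most $L/D_K+1/K\le(L+1)p^2$. Therefore

$$
V_K^*\ge\frac pnD_n,\qquad \mathbb E\,V_K(\sigma)\le\frac pn\sum_rd_r\xi_r+(L+1)p^2. \tag{7}
$$

**Lemma 9.** *Let $\rho\in(0,1]$. If every distribution, on any number of labels, has a $\rho$-uniform randomized ranking, then for all $n,L\ge1$,*

$$
\rho D_n\le nd_L+(1-\rho)(D_L-Ld_L).
$$

*Proof.* Take a $\rho$-uniform randomized ranking for the distribution above. By (6),

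$$
\sum_{r\le k}d_r\xi_r\le(1-\rho+2p)D_k\qquad\text{for }k\le L.
$$

The weights $1-d_L/d_r$, $r\le L$, are nonnegative and nonincreasing. Summation by parts thus gives

$$
\sum_rd_r\xi_r\le nd_L+\sum_{r\le L}\Big(1-\frac{d_L}{d_r}\Big)d_r\xi_r\le nd_L+(1-\rho+2p)(D_L-Ld_L).
$$

By (7), the left side is at least $\rho D_n-n(L+1)p$. Now let $K\to\infty$, so that $p\to0$. □

## C Deterministic rankings

*Proof of Theorem 4.* Write $\rho=\rho_{\rm det}$, and note that $\rho=1/D_2$. We check the conditions of Lemma 8 for the schedule of the interleaving rule. Let $S_k=\sum_{r\le k}(1-q_r)d_r$.

*Condition (2).* We have $S_1=D_1$ and $S_2=1=\rho D_2$. From position 3 on, the schedule consists of blocks (near, near, far). In every initial segment of such a block, the near positions carry a share of at least $2/3>\rho$ of the discount. So $S_k\ge\rho D_k$ for all $k$.

*Condition (3).* It is equivalent to

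$$
\sum_{r\le k}(1-q_r)d_r(D_k-D_r)\le(1-\rho)D_k^2.
$$

The left side equals $\sum_{s=2}^kd_sS_{s-1}$, and $D_k^2=\sum_{s=1}^kd_s(D_{s-1}+D_s)$. It suffices to show that

$$
S_n\le(1-\rho)(D_n+D_{n+1})\qquad\text{for }n\ge1.
$$

For $n=1$ this reads $1\le1.017\ldots$ For $n=2,3,4$, the ratios $S_n/D_n$ are $0.613\ldots$, $0.703\ldots$ and $0.753\ldots$ From position 5 on, the schedule consists of blocks (far, near, near), whose initial segments have near share at most $2/3$. Hence $S_n\le0.76D_n$ for all $n\ge2$. This is enough, since $2(1-\rho)>0.77$.

*Condition (4).* The $i$-th far position is $3i-1$, so it suffices that $d_{3i-1}\ge\rho d_i$ for all integers $i\ge1$. This is equivalent to

$$
\varphi(i):=(i+1)^{1/\rho}-3i\ge0.
$$

We have $\varphi(2)=0$. Since $1/\rho=1.630\ldots>\log_23$, we also have $\varphi(1)>0$ and $\varphi(3)>0$. Convexity of $\varphi$ gives the claim for $i>3$.

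*Optimality.* Use the distribution of Appendix B with $n=1$ and $L=2$, and let $K\to\infty$. Consider the position of the single label in $B$.

- If it is first, (6) gives $V_1/V_1^*=o(1)$.
- If it is second, (6) gives $V_2/V_2^*\le1/D_2+o(1)$.
- Otherwise, (7) gives $V_K/V_K^*\le d_3+o(1)=1/2+o(1)$.

The error terms do not depend on the ranking. So no constant above $1/D_2$ is attainable. □

## D Randomized rankings

*Proof of Theorem 6.* For $L=\lceil n/q\rceil$ we have

$$
qD(n/q)=nd_L+q(D_L-Ld_L). \tag{8}
$$

Taking $q=1-\rho$, Lemma 9 shows that every attainable $\rho<1$ satisfies (1). This proves the upper bound.

The function $qD(n/q)=\int_0^nd(v/q)\,\mathrm dv$ is continuous and nondecreasing in $q$. Hence (1) holds for $\rho=\min(\bar\rho,2/3)$. We apply Lemma 8 to the constant schedule $q=1-\rho\ge1/3$.

Condition (2) holds with equality. For (3), note that $\sum_{r\le k}d_rD_r\ge D_k^2/2$. The left side of (3) is therefore at least

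$$
\frac{1+q}{2}D_k\ge\frac23D_k\ge\rho D_k.
$$

Condition (4) says that $qD(v/q)-\rho D(v)\ge0$ for all real $v\ge0$. This function is nonnegative at the integers by (1), and it is concave between consecutive integers. So (4) holds.

Finally, $\rho=1/2$ always satisfies (1). For $d_r=1/r$ we have $D(n/q)/D_n\to1$ as $n\to\infty$, so (1) forces $\rho\le1/2$. □

*Proof of Theorem 5.* Since $d_{15}=1/4$, Lemma 9 with $n=5$ and $L=15$ gives $\rho\le\rho_{\rm ran}$ for every attainable $\rho$.

For the converse, put $\rho=\rho_{\rm ran}<2/3$ and $q=1-\rho$. By the previous proof, it suffices to verify (1).

We have $1/3<q<5/14$, so $\lceil n/q\rceil=3n$ for $n\le5$. By (8), the inequality in (1) for such $n$ is equivalent to

$$
\rho\le\rho_n:=\frac{D_{3n}-2nd_{3n}}{D_n+D_{3n}-3nd_{3n}}.
$$

The rounded values are:

| $n$ | $D_n$ | $D_{3n}$ | $d_{3n}$ | $\rho_n$ |
|---|---|---|---|---|
| 1 | 1.000000 | 2.130930 | 0.500000 | 0.69343 |
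| 2 | 1.630930 | 3.304666 | 0.356207 | 0.67177 |
| 3 | 2.130930 | 4.254495 | 0.301030 | 0.66600 |
| 4 | 2.561606 | 5.092740 | 0.270238 | 0.66436 |
| 5 | 2.948459 | 5.861348 | 0.250000 | 0.66432 |

The smallest is $\rho_5$, which is exactly $\rho_{\rm ran}$.

For $n\ge6$ we use induction. The left side of (1) increases from $n-1$ to $n$ by

$$
\int_{n-1}^nd(v/q)\,\mathrm dv\ \ge\ \frac{d_{3n-2}+d_{3n-1}+d_{3n}}3\ \ge\ d_{3n-1}\ \ge\ \frac23d_n.
$$

The three inequalities use, in order, $q\ge1/3$, convexity of $r\mapsto1/\log_2(r+1)$, and $(n+1)^3\ge9n^2$ for $n\ge6$. The right side of (1) increases by $\rho d_n<\frac23d_n$. □

## E Graded relevance

*Proof of Theorem 7.* **Upper bound.** Let $G\ge5$ and $n=\lfloor\log_4(G-1)\rfloor$. For $i=1,\dots,n$, define

$$
s_i=\min\{s:D_s\ge4^{i-1}\},\qquad T_i=(G-1)D_{s_i},\qquad k_i=\min\{k:D_k\ge T_i\}.
$$

Since $d_r\le1$, we have $4^{i-1}\le D_{s_i}\le2\cdot4^{i-1}$ and $T_i\le D_{k_i}\le2T_i$. Moreover $D_{s_j}\le G-1\le T_i$, so $s_j\le k_i$ for all $i,j$. Let $K=\max_ik_i$.

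Take special labels $1,\dots,n$ and a large pool of other labels. Draw $j\in\{1,\dots,n\}$ with probability $c\sqrt{T_j}$, where $c$ is a normalizing constant. Give gain $G$ to label $j$ and to $s_j-1$ uniformly chosen pool labels. Give gain $1$ to $K-s_j$ further uniformly chosen pool labels, and gain $0$ to all others. Then $I_{k_i}(\boldsymbol y)=T_j+D_{k_i}$, so

$$
\Delta_j(k_i)=\frac{cG\sqrt{T_j}}{T_j+D_{k_i}},\qquad V^*_{k_i}\ge\Delta_i(k_i)\ge\frac{cG}{3\sqrt{T_i}}.
$$

It follows that

$$
\frac{\Delta_j(k_i)}{V_{k_i}^*}\le\frac{3\sqrt{T_iT_j}}{T_i+T_j}\le3\sqrt2\cdot2^{-|i-j|}.
$$

For each $j$, the sum of these bounds over $i$ is less than $13$.

The scores of pool labels tend to zero as the pool grows, while the bounds above do not change. Make the pool so large that it contributes at most $V^*_{k_i}/n$ to $V_{k_i}(\sigma)$, for every $i$ and $\sigma$. Every ranking then satisfies

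$$
\sum_{i=1}^n\frac{V_{k_i}(\sigma)}{V^*_{k_i}}\le1+13\sum_{j=1}^nd_{\sigma^{-1}(j)}\le14D_n.
$$

Taking expectations, a $\rho$-uniform randomized ranking must have

$$
\rho\le14D_n/n=O(1/\log n)=O(1/\log\log G).
$$

**Lower bound.** We may assume $\mathbf P(\boldsymbol y\ne\boldsymbol0)>0$. The normalizer $I_k$ is nondecreasing in $k$, while $I_k/D_k$ is nonincreasing. Hence

$$
\Delta_j(k)\text{ is nonincreasing in }k,\qquad D_k\Delta_j(k)\text{ is nondecreasing in }k. \tag{9}
$$

*Few sets serve all cutoffs.* Let $|\boldsymbol y|$ count the nonzero gains, and put $a_j=\mathbb E\,y_j$ and $b_j=\mathbb E[y_j/D_{|\boldsymbol y|}]$. Since $D_{\min(k,|\boldsymbol y|)}\le I_k\le G\,D_{\min(k,|\boldsymbol y|)}$,

$$
\frac1G\max(a_j/D_k,\,b_j)\le\Delta_j(k)\le a_j/D_k+b_j.
$$

Let $F_i(k)$, $A_i$ and $B_i$ be the sums of the $i$ largest values of $\Delta_j(k)$, $a_j$ and $b_j$, respectively. Then

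$$
\frac1G\max(A_i/D_k,\,B_i)\le F_i(k)\le2\max(A_i/D_k,\,B_i).
$$

Fix $i$, put $H=2\lceil\log_2(2G)\rceil$, and divide the cutoffs into groups as follows.

- If $A_i/D_k\ge B_i$, then $D_kF_i(k)\in[A_i/G,2A_i]$. Divide these cutoffs into at most $H/2$ groups, within each of which $D_kF_i(k)$ varies by a factor of at most two. Represent each group by its smallest cutoff.
- Otherwise $F_i(k)\in[B_i/G,2B_i]$. Divide these cutoffs in the same way according to $F_i(k)$. Represent each group by its largest cutoff.

For each representative $l$, take $i$ labels with the largest $\Delta_j(l)$. Let $U_i$ be the union of these sets. By (9),

$$
|U_i|\le Hi,\qquad \sum_{j\in U_i}\Delta_j(k)\ge\tfrac12F_i(k)\quad\text{for every }k. \tag{10}
$$

*The ranking.* Form a list by concatenating $U_1,U_2,U_4,\dots$ over the powers of two up to $m$, followed by all labels. At an even position, place the first remaining label of this list. At an odd position $r$, place the remaining label with the largest $\Delta_j(r)$. Call the result $\sigma$.

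Fix $k$. Let $v_1\ge v_2\ge\dots$ be the sorted values $\Delta_j(k)$, and let $C(t)=\sum_{r\le t}\Delta_{\sigma(r)}(k)$. Put

$$
M=8H,\qquad h=\lfloor k/M\rfloor,\qquad\lambda=1+\log_2M.
$$

Since $Mi+1\le M(i+1)$, we have $d_i\le\lambda d_{Mi}$ for all $i\ge1$. We bound the terms of $V_k^*=\sum_{i\le k}d_iv_i$ with $i\le h$ and with $i>h$ separately.

*The terms with $i\le h$.* Let $i'$ be the power of two in $[i,2i)$. The list up to the end of $U_{i'}$ has fewer than $4Hi$ entries, so $U_{i'}$ lies within the first $Mi$ positions. By (10), $C(Mi)\ge F_i(k)/2$. Summation by parts gives

$$
V_k(\sigma)\ge\sum_{i\le h}d_{Mi}\big(C(Mi)-C(M(i-1))\big)\ge\frac12\sum_{i\le h}d_{Mi}v_i\ge\frac1{2\lambda}\sum_{i\le h}d_iv_i.
$$

*The terms with $i>h$.* Let $v$ be the largest $\Delta_j(k)$ among labels outside the first $k$ positions, with $v=0$ if $k=m$. Then $F_k(k)\le C(k)+kv$. For odd $r\le k$, property (9) and the choice of $\sigma(r)$ give

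$$
\Delta_{\sigma(r)}(k)\ge\frac{D_r}{D_k}\Delta_{\sigma(r)}(r)\ge\frac{D_r}{D_k}\,v\ge\frac rk\,v.
$$

The odd numbers up to $k$ sum to at least $k^2/4$. So $C(k)\ge kv/4$, and thus $F_k(k)\le5C(k)$. For $i>h$ we have $Mi>k$, and hence $d_i\le\lambda d_k$. Therefore

$$
\sum_{h<i\le k}d_iv_i\le\lambda d_kF_k(k)\le5\lambda d_kC(k)\le5\lambda V_k(\sigma).
$$

Adding the two bounds gives $V_k^*\le7\lambda V_k(\sigma)$ for every $k$, where $\lambda=O(\log\log G)$. □
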